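\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\om}{\bm{\omega}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Nearly Tight Error Bounds for Neural Networks with Toeplitz and Other Structured Weight Matrices}
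\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structured $n\times n$ matrix holds $n$ neurons for about the storage cost of one. Zhao et al.\ showed that a hidden layer made of $k$ such blocks approximates Barron's class with squared error $O(1/k)$, using a single neuron of each block. A dense layer with the same $N=kn$ neurons achieves $O(1/N)$. We show that for the classical structured matrices the remaining neurons are, in the worst case, almost useless. First, we prove a lower bound of order $1/(k\log^2N)$ for Toeplitz, Hankel and circulant blocks. It holds for all $N\le e^{cn}$, for every activation function, and with no bound on the weights. We then prove a lower bound of order $1/(k\log^3N)$ for Cauchy and Vandermonde blocks. Finally, we show that with the cosine activation the Toeplitz bound is attained up to a constant when $k\ge n^{\delta}$, and up to a factor $(\log\log n)^2$ for every $k$. With this activation, Toeplitz structure multiplies the worst-case error by at least a constant times $n$, which is the whole compression factor.
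\end{abstract}

\section{Introduction}\label{sintro}
A common way to compress a neural network is to replace its dense weight matrices by matrices of low displacement rank (LDR), also called structured matrices \cite{cheng,sindhwani,circnn}. The classical examples are the circulant, Toeplitz, Hankel, Cauchy and Vandermonde matrices. Each has $O(n)$ parameters and can be applied to a vector in nearly linear time.

\textbf{The Known Error Bound:} Zhao et al.\ \cite{zhao} studied networks with $n$ inputs and one hidden layer whose weight matrix consists of $k$ structured $n\times n$ blocks. Their Theorem 5.2 bounds the squared error on Barron's class by $O(1/k)$, for every input distribution on a ball. The proof takes the $k$ neurons given by Barron's theorem \cite{barron}, places each in a block of its own, and gives output weight zero to the other $n-1$ neurons of that block.

\textbf{Motivation of This Work:} The result is interpreted in \cite{zhao} as an error of order $1/n$ from $O(n)$ parameters, with essentially no loss against unstructured networks. The same rate is quoted in support of block-circulant networks in \cite{circnn}. The theorem, however, has the number of blocks in the denominator. A dense layer of the same width $N=kn$ has error $O(1/N)$, so a factor $n$ is at stake. Counting parameters does not settle the matter, because the structured network has $\Theta(N)$ of them. We ask how much can be gained by using all the neurons.

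\textbf{Technical Preview and Contributions:} For all five classical families the gain is at most polylogarithmic. Throughout this list, $N\le e^{cn}$.
\begin{itemize}
\item For Toeplitz, Hankel and circulant blocks the worst-case error is at least $c/(k\log^2N)$ (Theorem \ref{ttoep}). Each neuron may have its own activation function, and no weight is assumed bounded. The hard function is a sum of only $O(k)$ cosines. The bound extends to block-circulant and convolutional layers.
\item For Cauchy and Vandermonde blocks the worst-case error is at least $c/(k\log^3N)$. The same holds for blocks of displacement rank one when the second operator is diagonal (Theorem \ref{tcv}). In particular, for none of the five families does a bounded number of blocks achieve error $O(n^{-\delta})$, for any $\delta>0$.
\item For Toeplitz blocks with the cosine activation we prove an upper bound that matches up to a constant when $k\ge n^\delta$, and up to $(\log\log n)^2$ for every $k$ (Corollary \ref{csharp}). For smooth sigmoidal activations we improve the bound of \cite{zhao} by a factor $\log n/\log\log n$ (Theorem \ref{tupper}).
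\end{itemize}
The Toeplitz bound rests on one observation. Suppose that the input is a patch placed at a random one of $\Theta(n)$ positions. A dense neuron can apply a different filter to the patch at each position. The $n$ neurons of a Toeplitz block are shifts of one another, so all of them together apply only $O(n)$ different filters. We use patches built from $O(\log N)$ sinusoids. The filters of one target neuron can then be far apart while its weight vector stays short, which keeps the target in Barron's class.

\textbf{Outline:} Section \ref{srw} reviews earlier work, and Section \ref{spre} gives the definitions and states the problem. Section \ref{stoep} proves the lower bound for Toeplitz networks, and Section \ref{scv} treats Cauchy and Vandermonde networks. Section \ref{supper} contains the upper bounds. Section \ref{scon} concludes.

\section{Related Work}\label{srw}
\textbf{\textit{Error Bounds for Dense Networks: }}Barron \cite{barron} proved the $O(1/N)$ bound by Maurey's sampling argument. Makovoz \cite{makovoz} improved it in fixed dimension by treating a coarse part of the target exactly and sampling only the remainder, an idea that we use in Section \ref{supper}. Further upper and lower bounds are in \cite{klusowski,siegel}. Lower bounds for dense networks apply to structured networks of the same width, but they cannot exceed $O(1/N)$.

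Our lower bounds use three known tools. The first is that a subspace of small dimension cannot be close to many nearly orthogonal functions. It was applied to fixed bases in \cite{barron} and to random features in \cite{hsu}. The second is that a ridge function on a sphere occupies one dimension in each degree of the harmonic expansion, as in \cite{daniely}. The third is the counting of sign patterns, which Maiorov \cite{maiorov} applied to sums of arbitrary ridge functions. The new ingredient is the instance of Section \ref{stoep}, on which $k$ Toeplitz blocks must approximate $\Theta(kn)$ nearly orthogonal functions with too few directions.

\textbf{\textit{Structured Matrices in Neural Networks: }}Circulant and Toeplitz-like layers were studied experimentally in \cite{cheng,sindhwani}. The closest work to ours is \cite{zhao}. Later theory includes VC dimension bounds for LDR networks \cite{thomas} and universality of deep diagonal-circulant networks \cite{araujo} and of Toeplitz and Hankel networks \cite{liu}. Petersen and Voigtlaender \cite{petersen} showed that, for translation equivariant maps, the channels of a convolutional network correspond to the neurons of a dense one. In our setting the $N$ biases and $N$ output weights are free, so that correspondence does not apply. We know of no earlier lower bound on Barron's class that separates these structured layers from dense layers of the same width.

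\section{Preliminaries on Structured Matrices and Neural Networks}\label{spre}
The letters $c,C$ denote positive absolute constants, which may change from line to line. Logarithms are natural, $|\cdot|$ is the Euclidean norm, $n\ge2$, and $N=kn$.

\subsection{Structured Matrices}
Rows and columns are indexed by $0,\dots,n-1$. A real matrix $\bM$ is \emph{Toeplitz} if $M_{ij}=t_{i-j}$, and \emph{circulant} if in addition $t$ has period $n$. It is \emph{Hankel} if $M_{ij}=t_{i+j}$, \emph{Cauchy} if $M_{ij}=1/(s_i-t_j)$, and \emph{Vandermonde} if $M_{ij}=t_i^{\,j}$. We write $\mathcal T$ for the set of Toeplitz matrices. The \emph{displacement rank} of $\bM$ with respect to operators $(\bA,\bB)$ is the rank of $\Delta_{\bA,\bB}(\bM)=\bM-\bA\bM\bB$.

\subsection{Structured Neural Networks}
Let $\mathbf W=[\mathbf W_1|\cdots|\mathbf W_k]$ consist of $k$ blocks of size $n\times n$, and let $\bw_1,\dots,\bw_N$ be its columns. A network with activation $\sigma$ is a function
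\begin{equation}\label{enet}
G(\bx)=\alpha_0+\sum_{j=1}^{N}\alpha_j\,\sigma(\bw_j\cdot\bx+\theta_j).
\end{equation}
A \emph{generalized network} is a function $G(\bx)=\sum_j\sigma_j(\bw_j\cdot\bx)$. We assume only that activations are Borel functions bounded on bounded sets. Our lower bounds hold for generalized networks, and hence for \eqref{enet}.

Barron's class $\Gamma$ consists of the real functions on the unit ball of $\R^n$ of the form
\[
f(\bx)=f(\mathbf 0)+\int(e^{\mathrm i\om\cdot\bx}-1)\,F(d\om),\qquad \int|\om|\,|F|(d\om)\le1,
\]
where $F$ is a complex measure.\footnote{This is the class to which Barron's theorem applies. Its description in \cite{zhao} omits the Fourier transform. Other radii and Barron constants follow by scaling.} For a family $\mathcal M$ of $n\times n$ matrices, put
\[
E_\sigma(\mathcal M,k)=\sup_\mu\ \sup_{f\in\Gamma}\ \inf_G\ \|f-G\|_\mu^2 .
\]
Here $\mu$ ranges over probability measures on the unit ball, $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$, and $G$ ranges over networks \eqref{enet} with $k$ blocks from $\mathcal M$. Let $D_\sigma(K)$ be the same quantity for dense networks with $K$ neurons.

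\subsection{Problem Statement}
A function $\sigma$ is \emph{sigmoidal} if it is bounded and tends to $0$ at $-\infty$ and to $1$ at $+\infty$. For such $\sigma$, Barron \cite{barron} proved $D_\sigma(K)\le4/K$. Every vector is a column of some circulant, Toeplitz, Hankel and Vandermonde matrix, and the columns of Cauchy matrices are dense in $\R^n$. So for continuous sigmoidal $\sigma$ the argument of \cite{zhao} gives, for each of the five families,
\begin{equation}\label{egap}
D_\sigma(kn)\ \le\ E_\sigma(\mathcal M,k)\ \le\ D_\sigma(k)\ \le\ 4/k .
\end{equation}
We study two questions:
\begin{itemize}
\item Is $E_\sigma(\mathcal M,k)$ of order about $1/(kn)$ or about $1/k$?
\item For fixed $k$, does it tend to zero as $n$ grows, and how fast?
\end{itemize}
Sections \ref{stoep} and \ref{scv} answer the first question. Section \ref{supper} addresses the second for Toeplitz matrices.

\section{The Lower Bound for Toeplitz Neural Networks}\label{stoep}
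We first prove a theorem about arbitrary weight matrices, and then apply it to Toeplitz matrices.

We use the following facts about the sphere $S^{d-1}$ with its uniform probability measure \cite[Chapters 2 and 3]{atkinson}. The space $L^2(S^{d-1})$ is the orthogonal sum of the spaces $H_l$ of spherical harmonics of degree $l$. The spherical Laplacian $\Delta_S$ acts on $H_l$ as $-l(l+d-2)$. Let $P_l$ be the Gegenbauer polynomial for $S^{d-1}$ with $P_l(1)=1$. For a unit vector $\by$ put $Z_{l,\by}(\bz)=(\dim H_l)^{1/2}P_l(\by\cdot\bz)$. Then $Z_{l,\by}\in H_l$ and $\langle Z_{l,\by},Z_{l,\by'}\rangle=P_l(\by\cdot\by')$. The component in $H_l$ of a function $\varphi(\by\cdot\bz)$ is a multiple of $Z_{l,\by}$, with a coefficient that does not depend on $\by$. Finally,
\begin{equation}\label{elap}
P_l(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^l,
\end{equation}
where $\xi$ is a coordinate of a uniform point of $S^{d-2}$.

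We extend $\by\mapsto Z_{l,\by}$ to $\R^d$ as a homogeneous map of degree $l$. The extension is a polynomial in $\by$, because $P_l$ has the parity of $l$.

\begin{definition}
For $Y\subset\R^d$, let $H_l(Y)$ be the span of $\{Z_{l,\by}:\by\in Y\}$. For a unit vector $\bu$, let $\kappa_l(\bu,Y)\in[0,1]$ be the squared norm of the projection of $Z_{l,\bu}$ onto $H_l(Y)$. A family of unit vectors is \emph{separated} if it has at most $e^{d/8}/4$ members and any two of them satisfy $|\bu\cdot\bu'|\le1/2$.
\end{definition}

\begin{lemma}\label{lbessel}
Let $l\ge d\ge32$, let $\mathcal U$ be separated, and let $Y$ be finite. Then $\sum_{\bu\in\mathcal U}\kappa_l(\bu,Y)\le2|Y|$.
\end{lemma}
\begin{proof}
The number raised to the power $l$ in \eqref{elap} has squared modulus at most $\min(1,t^2+\xi^2)$. The bound for spherical caps \cite[Lemma 2.2]{ball} gives $\Pr(|\xi|>1/2)\le2e^{-(d-1)/8}$. Hence for $|t|\le1/2$,
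\[
|P_l(t)|\le2^{-l/2}+2e^{-(d-1)/8}\le4e^{-d/8}.
\]
The Gram matrix of the vectors $Z_{l,\bu}$, $\bu\in\mathcal U$, therefore has absolute row sums at most $2$, and so it has norm at most $2$. It follows that $\sum_{\bu}\langle Z_{l,\bu},g\rangle^2\le2$ for every unit vector $g\in H_l$. Sum this over an orthonormal basis of $H_l(Y)$, which has at most $|Y|$ elements.
\end{proof}

\begin{lemma}\label{lenergy}
Let $d\ge32$ and $\psi(t)=\cos(2dt)+\sin(2dt)$. For a unit vector $\bu$ write $\psi(\bu\cdot\bz)=\sum_l\psi_lZ_{l,\bu}(\bz)$. Then $\sum_l\psi_l^2=1$ and $\sum_{l=d}^{2d}\psi_l^2\ge3/4$.
\end{lemma}
\begin{proof}
Put $t=\bu\cdot\bz$ and $R=2d$. The first claim holds because $\psi(t)^2=1+\sin(2Rt)$ and $t$ is symmetric. Since $\psi''=-R^2\psi$,
\[
(\Delta_S+R^2)\psi=(1-t^2)\psi''-(d-1)t\psi'+R^2\psi=R^2t^2\psi-(d-1)t\psi'.
\]
We have $|\psi|\le\sqrt2$, $|\psi'|\le\sqrt2R$, $\E t^2=1/d$ and $\E t^4\le3/d^2$. So the $L^2$ norm of this function is at most
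\[
\sqrt2R^2\Big(\frac{\sqrt3}{d}+\frac1{2\sqrt d}\Big)\le\frac{\sqrt2R^2}{\sqrt d}.
\]
If $l<d$ or $l>2d$, then $|R^2-l(l+d-2)|\ge R^2/2$. The sum of $\psi_l^2$ over these $l$ is thus at most $8/d\le1/4$.
\end{proof}

In the next theorem, $\bU_\tau$ places a patch at position $\tau$, and the $\bv_a$ are the directions of the target neurons. The columns of $\bV$ are a few auxiliary directions. They attach random signs to the target neurons, while in the approximating network they only move the biases.

\begin{theorem}\label{tred}
Let $d\ge32$, $1\le b\le d$ and $m=2^b$. Let $\bU_0,\dots,\bU_{T-1}\in\R^{n\times d}$ and $\bV\in\R^{n\times b}$ each have orthonormal columns, and let $\bv_a\in\R^n$ for $a\in\{0,1\}^b$. Suppose that for all $a$ and $\tau$:

i) $\bV^T\bU_\tau=\mathbf 0$ and $\bV^T\bv_a=\mathbf 0$; \ ii) $|\bv_a|^2\le2$; \ iii) $\bu_{a,\tau}:=\bU_\tau^T\bv_a$ is a unit vector.

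\noindent Then there are a probability measure $\mu$ on the unit ball and a function $f\in\Gamma$, a sum of $m$ cosines, with the following property. Let $G$ be a generalized network, and let $Y$ be the set of all vectors $\bU_\tau^T\bw_j$. If
\begin{equation}\label{ecap}
\frac1{mT}\sum_{a,\tau}\kappa_l(\bu_{a,\tau},Y)\le\frac13\qquad\text{for }d\le l\le2d,
\end{equation}
then
\[
\|f-G\|_\mu^2\ \ge\ \frac12\|f\|_\mu^2\ =\ \frac1{162\,md^2}.
\]
\end{theorem}
\begin{proof}
Let $\tau\in\{0,\dots,T-1\}$, $\bz\in S^{d-1}$ and $\epsilon\in\{0,1\}^b$ be independent and uniform. Let $\mu$ be the law of
\[
\bx=\frac1{\sqrt2}\Big(\bU_\tau\bz+\frac1{\sqrt b}\bV\epsilon\Big).
\]
By i), $|\bx|\le1$. Define
\[
\om_a=\sqrt2\,\big(2d\,\bv_a+\pi\sqrt b\,\bV a\big),\qquad
f(\bx)=\frac{\sqrt2}{9dm}\sum_a\cos\Big(\om_a\cdot\bx-\frac\pi4\Big).
\]
We have $|\om_a|^2\le2(8d^2+\pi^2b^2)\le36d^2$. As $6\sqrt2<9$, this gives $f\in\Gamma$. Moreover $\om_a\cdot\bx=2d\,\bu_{a,\tau}\cdot\bz+\pi\,a\cdot\epsilon$, so
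\[
f(\bx)=\frac1{9dm}\sum_a(-1)^{a\cdot\epsilon}\,\psi(\bu_{a,\tau}\cdot\bz).
\]
The functions $\epsilon\mapsto(-1)^{a\cdot\epsilon}$ are orthonormal. Hence $\|f\|_\mu^2=1/(81md^2)$.

Let $Q$ be the orthogonal projection of $L^2(S^{d-1})$ onto $\bigoplus_{l=d}^{2d}\big(H_l\ominus H_l(Y)\big)$. It does not depend on $\tau$ or $\epsilon$. Fix $\tau$ and $\epsilon$, and regard $f$ and $G$ as functions of $\bz$. Each term of $G$ is a bounded function of $\by\cdot\bz$ for some $\by\in Y$. Therefore $QG=0$, and $\|f-G\|\ge\|Qf\|$ in $L^2(S^{d-1})$. Squaring, and averaging over $\epsilon$ and then over $\tau$, we obtain
\[
\|f-G\|_\mu^2\ \ge\ \frac1{81md^2}\sum_{l=d}^{2d}\psi_l^2\cdot\frac1{mT}\sum_{a,\tau}\big(1-\kappa_l(\bu_{a,\tau},Y)\big).
\]
By Lemma \ref{lenergy} and \eqref{ecap}, the sum over $l$ is at least $\frac34\cdot\frac23=\frac12$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Lower Bound for Toeplitz Neural Networks]\label{ttoep}
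Suppose that $\log N\le cn$. There are a probability measure $\mu$ on the unit ball of $\R^n$ and a function $f\in\Gamma$, a sum of fewer than $60k$ cosines, such that every generalized network $G$ with $k$ Toeplitz, Hankel or circulant blocks satisfies
\[
\|f-G\|_\mu^2\ \ge\ \frac12\|f\|_\mu^2\ \ge\ \frac{c}{k\log^2N}.
\]
\end{theorem}
\begin{proof}
A circulant matrix is Toeplitz, and a Hankel matrix becomes Toeplitz when the order of its columns is reversed. So we may assume that all blocks are Toeplitz.

\emph{Parameters.} Let $m=2^b$ be the power of two in $[30k,60k)$. Put $h=\lceil32\log(4m^2n)\rceil$ and $d=2h$. Then $\max(32,b)\le d\le C\log N$. If $c$ is small enough, it follows that $d<n/4$. Choose an odd integer $p$ with $n/4\le p\le n/3$. Then $h\le(p-1)/2$ and $2p+b\le n$. We apply Theorem \ref{tred} with $T=p$.

\emph{The patches.} Let $r_1,\dots,r_h$ be distinct elements of $\{1,\dots,(p-1)/2\}$, to be chosen below. Put $\gamma_\nu=2\pi r_\nu/p$ and
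\[
\mathbf q_i=\sqrt{2/p}\,\big(\cos(\gamma_\nu i),\ \sin(\gamma_\nu i)\big)_{\nu=1}^h\in\R^d .
\]
Orthogonality of the discrete Fourier basis gives $\sum_{i=0}^{p-1}\mathbf q_i\mathbf q_i^T=\bI$. For $0\le\tau<p$, let $\bU_\tau$ have $\mathbf q_i^T$ as its row $\tau+i$, for $0\le i<p$, and let its other rows be zero. Its columns are orthonormal. Let $\bV$ consist of the coordinate vectors with indices $2p,\dots,2p+b-1$.

\emph{The target directions.} Given phases $\phi_{a\nu}$, define
\[
(\bv_a)_i=\sqrt{\frac2{ph}}\ \sum_{\nu=1}^h\cos(\gamma_\nu i+\phi_{a\nu})\quad\text{for }0\le i<2p,
\]
and $(\bv_a)_i=0$ for $i\ge2p$. Then $|\bv_a|^2=2$. The addition formula gives $(\bv_a)_{\tau+i}=\mathbf q_i\cdot\bu_{a,\tau}$ for $0\le i,\tau<p$, where
\[
\bu_{a,\tau}=h^{-1/2}\big(\cos(\gamma_\nu\tau+\phi_{a\nu}),\ -\sin(\gamma_\nu\tau+\phi_{a\nu})\big)_{\nu=1}^h .
\]
Thus $\bU_\tau^T\bv_a=\bu_{a,\tau}$ is a unit vector, and conditions i)--iii) hold.

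\emph{Separation.} We have
\begin{equation}\label{einner}
\bu_{a,\tau}\cdot\bu_{a',\tau'}=\frac1h\sum_{\nu=1}^h\cos\big(\gamma_\nu(\tau-\tau')+\phi_{a\nu}-\phi_{a'\nu}\big).
\end{equation}
Choose the $r_\nu$ uniformly without replacement, in the manner of \cite{alon}. Choose the phases independently and uniformly in $[0,2\pi)$. If $a\ne a'$, then given the $r_\nu$ the terms of \eqref{einner} are independent with mean zero. If $a=a'$ and $\tau\ne\tau'$, the terms are a sample without replacement from a population with mean $-1/(p-1)\in[-1/4,0]$. Hoeffding's inequality \cite{hoeffding} covers both cases. It shows that \eqref{einner} deviates from its mean by more than $1/4$ with probability at most $2e^{-h/32}\le1/(2m^2n)$.

The value of \eqref{einner} depends only on $a$, $a'$ and $\tau-\tau'$ modulo $p$, so there are at most $m^2p$ events to avoid. Hence some choice makes all these inner products at most $1/2$ in absolute value. Since also $mp\le e^{d/8}/4$, the $mp$ vectors $\bu_{a,\tau}$ form a separated family. We fix this choice, and with it $f$ and $\mu$.

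\emph{Counting filters.} If $\bw$ is column $j$ of a Toeplitz block $(t_{i-j})$, then
\[
\bU_\tau^T\bw=\sum_{i=0}^{p-1}t_{i+\tau-j}\,\mathbf q_i .
\]
Within one block this vector depends only on $\tau-j$, which takes $n+p-1\le5p$ values. So $|Y|\le5kp$ for every network with $k$ Toeplitz blocks. By Lemma \ref{lbessel}, the left side of \eqref{ecap} is at most $10kp/(mp)\le1/3$. Theorem \ref{tred} now gives the claim, because $md^2\le Ck\log^2N$.
\end{proof}

The theorem applies to two architectures in common use.

\begin{coro}
i) Suppose that the $n\times N$ weight matrix is tiled by $\beta\times\beta$ circulant or Toeplitz blocks, where $\beta\ge2$ and $\log N\le c\beta$. Then the worst-case squared error on $\Gamma$ is at least $c\beta/(N\log^2N)$.

ii) Consider a one-dimensional convolutional layer with $k$ channels, filters of length at most $n$, and zero or cyclic padding, followed by any activation and any linear output layer. If $\log(kn)\le cn$, its worst-case squared error on $\Gamma$ is at least $c/(k\log^2(kn))$.
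\end{coro}
\begin{proof}
For i), apply Theorem \ref{ttoep} to the first $\beta$ input coordinates, with $N/\beta$ blocks. For ii), the nonzero weight vectors of one channel are among the columns of two Toeplitz blocks.
\end{proof}

\section{Lower Bounds for Cauchy and Vandermonde Neural Networks}\label{scv}
For these families we use a single patch. The spaces $H_l(Y)$ may now have large dimension, but they are controlled by few parameters. We use Warren's theorem \cite{warren} in the form given in \cite{goldberg}: $M$ real polynomials of degree at most $D$ in $v\le M$ variables have at most $(8eDM/v)^v$ sign patterns in $\{-,0,+\}^M$.

\begin{lemma}\label{lfew}
Let $J\ge2^{12}$, $50\log J\le d\le J$ and $1\le r\le J$. Let $Y(\bt)$ be a list of $J$ vectors in $\R^d$ whose coordinates are polynomials of degree at most $J$ in $\bt\in\R^r$. Then for every $m\ge200r$ there are unit vectors $\bu_1,\dots,\bu_m$ such that
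\[
\frac1m\sum_{a=1}^m\kappa_l(\bu_a,Y(\bt))\le\frac13\qquad\text{for all }\bt\in\R^r\text{ and }d\le l\le2d .
\]
\end{lemma}
\begin{proof}
Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ satisfy $|\bu\cdot\bu'|>1/2$ with probability at most $2e^{-d/8}$. Since $e^{d/8}>J^6$, there is a separated family $\mathcal U$ of $J^3$ vectors. Let
\[
\mathcal B(\bt,l)=\{\bu\in\mathcal U:\ \kappa_l(\bu,Y(\bt))>1/6\}.
\]
By Lemma \ref{lbessel}, each such set has at most $12J\le J^2$ elements.

We count these sets. Fix $l$. Let $\bK$ be the $J\times J$ Gram matrix of the vectors $Z_{l,\by}$, $\by\in Y(\bt)$, and let $\mathbf c_{\bu}\in\R^J$ list their inner products with $Z_{l,\bu}$. The entries of $\mathbf c_{\bu}$ and $\bK$ are polynomials in $\bt$, of degree at most $2J^2$ and $4J^2$ respectively. By the singular value decomposition, $\mathbf c_{\bu}^T(\bK+\eta\bI)^{-1}\mathbf c_{\bu}$ increases to $\kappa_l(\bu,Y(\bt))$ as $\eta$ decreases to $0$. So for each $\bt$ and all sufficiently small $\eta>0$, the set $\mathcal B(\bt,l)$ consists of the $\bu$ with
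\[
6\,\mathbf c_{\bu}^T\adj(\bK+\eta\bI)\,\mathbf c_{\bu}-\det(\bK+\eta\bI)>0 .
\]
These are $J^3$ polynomials of degree at most $4J^3$ in the $r+1$ variables $(\bt,\eta)$. They have at most $(16eJ^6)^{r+1}\le J^{14r}$ sign patterns. Allowing for the $d+1$ values of $l$, there are at most $J^{16r}$ different sets $\mathcal B(\bt,l)$.

Draw $\bu_1,\dots,\bu_m$ independently and uniformly from $\mathcal U$. A given set $\mathcal B(\bt,l)$ receives at least $m/6$ of the draws with probability at most $2^mJ^{-m/6}\le J^{-m/12}<J^{-16r}$. So for some outcome every such set receives fewer than $m/6$ draws. For this outcome the average in the lemma is at most $1/6+1/6$.
\end{proof}

\begin{theorem}\label{tcv}
Suppose that $\log N\le cn$, and let $\mathcal M$ be either of the following families:

i) all Cauchy matrices, Vandermonde matrices and transposes of Vandermonde matrices;

ii) all matrices of displacement rank at most one with respect to a fixed real pair $(\bA,\bB)$, where $\bB$ is diagonal and the linear map $\Delta_{\bA,\bB}$ is invertible.

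\noindent Then there are $f\in\Gamma$ and a probability measure $\mu$ on the unit ball such that every generalized network $G$ with $k$ blocks from $\mathcal M$ satisfies
\[
\|f-G\|_\mu^2\ge\frac{c}{k\log^3N}.
\]
\end{theorem}
\begin{proof}
Put $J=2^{12}kn^2$, $d=2\lceil25\log J\rceil$ and $r=2kd$. For small $c$ we have $d\le C\log N\le n/2$, and hence $r\le J$. We will find $\bU\in\R^{n\times d}$ with orthonormal columns and a list $Y(\bt)$ as in Lemma \ref{lfew} with the following property: for every network there is a $\bt$ such that
\begin{equation}\label{econt}
Z_{l,\bU^T\bw_j}\in H_l(Y(\bt))\qquad\text{for all }j\text{ and }d\le l\le2d .
\end{equation}
This suffices. Let $m=2^b$ be the power of two in $[200r,400r)$, so that $b\le d$. Take $\bu_a$ from Lemma \ref{lfew}, put $\bv_a=\bU\bu_a$, and choose $\bV$ orthogonal to $\bU$. By \eqref{econt}, condition \eqref{ecap} holds with $T=1$. Theorem \ref{tred} then bounds the error below by $1/(162md^2)\ge c/(kd^3)$.

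To build the list we use the following remark. Let $\by(\lambda)$ be a polynomial curve in $\R^d$ of degree less than $d$, and let $l\le2d$. Then $Z_{l,\by(\lambda)}$ is a polynomial in $\lambda$ of degree less than $2d^2$. By interpolation, it lies in the span of its values at $\lambda=1,\dots,2d^2$. So $2d^2$ entries of the list account for all scalar multiples of all points of the curve.

In case i), let $\bU$ consist of the first $d$ coordinate vectors. For a Cauchy block, every $\bU^T\bw_j$ is a multiple of a point of the curve
\[
\by(\lambda)=\Big(\prod_{i'<d,\ i'\ne i}(s_{i'}-\lambda)\Big)_{i<d},
\]
which has the $d$ parameters $s_0,\dots,s_{d-1}$. For a Vandermonde block we list the $n$ vectors $(t_i^{\,j})_{i<d}$ themselves, which have the $d$ parameters $t_0,\dots,t_{d-1}$. For a transposed Vandermonde block the vectors lie on the fixed curve $(\lambda^i)_{i<d}$. Providing for $k$ blocks of each kind takes $2kd$ parameters and at most $k(n+4d^2)\le J$ vectors, each of degree at most $n$ in the parameters. We pad the list with zero vectors.

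In case ii), the matrix $\bA^T$ has an invariant subspace of the even dimension $d$, as one sees by putting the $2\times2$ blocks first in its real Schur form. Let $\bU$ be an orthonormal basis of this subspace. Then $\bU^T\bA=\bA_0\bU^T$ for a $d\times d$ matrix $\bA_0$ whose eigenvalues are eigenvalues of $\bA$. The map $\Delta_{\bA,\bB}$ multiplies column $j$ of a block by $\bI-B_{jj}\bA$. These matrices are therefore invertible, and so are the matrices $\bI-B_{jj}\bA_0$. If a block has displacement $\mathbf g\mathbf h^T$, its column $\bw_j$ satisfies
\[
(\bI-B_{jj}\bA_0)\,\bU^T\bw_j=h_j\,\bU^T\mathbf g .
\]
Hence $\bU^T\bw_j$ is a multiple of a point of the curve $\by(\lambda)=\adj(\bI-\lambda\bA_0)\bU^T\mathbf g$. This curve is linear in the $d$ parameters $\bU^T\mathbf g$. Taking one curve for each block and padding as before gives \eqref{econt}.
\end{proof}

Case ii) includes operators that satisfy all the hypotheses of \cite[Theorem 4.1]{zhao}. An example is the cyclic shift $\bA$ together with a diagonal $\bB$ with distinct entries in $(0,1)$.

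\section{Upper Bounds on Toeplitz Neural Networks}\label{supper}
We now show that the factor $\log^2N$ in Theorem \ref{ttoep} cannot be replaced by a smaller power of $\log N$. Call
\[
g(\bx)=\frac{\cos(\om\cdot\bx+\theta)-\cos\theta}{|\om|},\qquad\om\ne\mathbf 0,
\]
an \emph{atom}. It has the form $\varphi(\bw\cdot\bx)$, where $|\bw|=1$ and $\varphi$ is smooth and $1$-Lipschitz with $\varphi(0)=0$. As in \cite{barron}, take real parts in the definition of $\Gamma$ and draw $\om$ with probability proportional to $|\om|\,|F|(d\om)$. This writes every $f\in\Gamma$ as
\begin{equation}\label{erep}
f=f(\mathbf 0)+C_f\,\E g,\qquad 0\le C_f\le1,
\end{equation}
for a random atom $g$.

\begin{lemma}\label{lsample}
Let \eqref{erep} hold for a bounded random function $g$. Let $\mathcal L\subset L^2(\mu)$ be a finite-dimensional space that contains the constants, and suppose that $\E\dist(g,\mathcal L)^2\le\delta^2$. Then for every $K\ge0$, the function $f$ is within squared distance $2\delta^2/(K+1)$ of the span of $\mathcal L$ and some $K$ values of $g$.
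\end{lemma}
\begin{proof}
Let $Q$ be the projection onto $\mathcal L^\perp$, so that $Qf=C_f\E Qg$. For $K=0$, Jensen's inequality gives $\|Qf\|_\mu^2\le\delta^2$. For $K\ge1$, the mean of $K$ independent copies of $C_fQg$ has expected squared distance at most $\delta^2/K$ from $Qf$.
\end{proof}

We use two choices of $\mathcal L$. The first is spanned by unstructured neurons. Its construction combines a determinant argument for greedy selection (cf.\ \cite{devore}) with the feature map of \cite{shalev}.

\begin{lemma}\label{lgreedy}
For every $\mu$ and every $s>0$, there are at most $e^{3s}$ atoms whose span is within distance $2/s$ of every atom.
\end{lemma}
\begin{proof}
Atoms with $|\om|>s$ are bounded by $2/s$. Let $\Phi(\bx)=(2^{-l/2}\bx^{\otimes l})_{l\ge1}$, which has norm at most $1$ on the unit ball. By Taylor expansion, an atom with $|\om|\le s$ equals $\langle\mathbf a,\Phi(\bx)\rangle$ with
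\[
|\mathbf a|\le\sum_{l\ge1}\frac{2^{l/2}s^{l-1}}{l!}\le\frac{e^{3s/2}}{s}.
\]
Select such atoms one at a time, for as long as some atom is at distance more than $1/s$ from the span of those already selected. After $J$ steps their Gram determinant in $L^2(\mu)$ exceeds $s^{-2J}$.

This determinant equals the Gram determinant of $\mathbf a_1,\dots,\mathbf a_J$ times $\det\bm\Lambda$, where $\bm\Lambda$ is the compression of $\int\Phi\Phi^T d\mu$ to the span of these vectors. The first factor is at most $(e^{3s}/s^2)^J$ by Hadamard's inequality. The second is at most $J^{-J}$, because $\bm\Lambda$ is positive semidefinite with trace at most $1$. Hence $J<e^{3s}$.
\end{proof}

The second choice of $\mathcal L$ uses all the neurons of one Toeplitz block. For $\bm\gamma\in\R^q$, let $\mathcal P_s(\bm\gamma)$ be the space of real polynomials of degree at most $s$ in the $2q$ linear forms $\sum_ix_i\cos(\gamma_\nu i)$ and $\sum_ix_i\sin(\gamma_\nu i)$. We obtain these polynomials from neurons with small weights, which is a classical device \cite{pinkus}.

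\begin{lemma}\label{lblock}
Let $\sigma\in C^\infty(\R)$ not be a polynomial, and let $(2q+1)^s\le n$. Then every element of $\mathcal P_s(\bm\gamma)$ is a uniform limit on the unit ball of networks \eqref{enet} with one Toeplitz block.
\end{lemma}
\begin{proof}
There is a point $\theta$ with $\sigma^{(l)}(\theta)\ne0$ for all $l\ge0$; see \cite[Section 3]{pinkus}. For $\nu\le q$ put $\lambda_\nu=e^{\rho_\nu+\mathrm i\gamma'_\nu}$ and $\lambda_{q+\nu}=\overline{\lambda_\nu}$. For $\nu\le2q$ put $X_\nu=\sum_i\lambda_\nu^ix_i$.

Consider the multi-indices $\mathbf m\in\mathbb Z_{\ge0}^{2q}$ of total degree at most $s$. There are at most $(2q+1)^s\le n$ of them. Two different ones differ in some $m_\nu+m_{q+\nu}$ or in some $m_\nu-m_{q+\nu}$. So the numbers $\bm\lambda^{\mathbf m}$ are distinct for almost every $(\bm\rho,\bm\gamma')$. Such pairs come arbitrarily close to $(\mathbf 0,\bm\gamma)$. It therefore suffices to fix one of them and to approximate a real polynomial $R$ of degree at most $s$ in the real and imaginary parts of the $X_\nu$. Let $R_l$ be the homogeneous part of $R$ of degree $l$.

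Take the real Toeplitz matrix with $t_i=\sum_{\nu\le2q}\lambda_\nu^i$. Its columns satisfy $\bw_j\cdot\bx=\sum_\nu\lambda_\nu^{-j}X_\nu$, so
\[
(\bw_j\cdot\bx)^l=\sum_{m_1+\dots+m_{2q}=l}\binom l{\mathbf m}\big(\bm\lambda^{-\mathbf m}\big)^j\,X^{\mathbf m}.
\]
The Vandermonde matrix with rows indexed by $\mathbf m$ and entries $(\bm\lambda^{-\mathbf m})^j$, $0\le j<n$, has full row rank. Hence for each $l\le s$ there are numbers $\beta_{lj}$ such that $\sum_j\beta_{lj}(\bw_j\cdot\bx)^{l'}$ equals $R_l$ for $l'=l$ and vanishes for all other $l'\le s$. Taking real parts, we may assume that the $\beta_{lj}$ are real. By Taylor's theorem, as $\eta\to0$,
\[
\sum_j\Big(\sum_{l=0}^s\frac{l!\,\beta_{lj}}{\eta^l\,\sigma^{(l)}(\theta)}\Big)\sigma(\eta\,\bw_j\cdot\bx+\theta)=R+O(\eta)
\]
uniformly on the ball.
\end{proof}

The next lemma shows that few frequencies are enough, whatever the measure. Its proof uses leverage score sampling \cite{drineas} and the orthogonal expansion of a $U$-statistic \cite{ustat}.

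\begin{lemma}\label{lfreq}
Let $s\ge2$ be an integer with $s^2\le n$, and let $q=s^9$. For every $\mu$ there is a random $\bm\gamma\in\R^q$ such that every atom $g$ satisfies $\E_{\bm\gamma}\dist(g,\mathcal P_s(\bm\gamma))^2\le C/s^2$ in $L^2(\mu)$.
\end{lemma}
\begin{proof}
Write $g=\varphi(\bw\cdot\bx)$. The matrix $\int\bx\bx^Td\mu$ has trace at most $1$. Let $\bm\Pi$ be the projection onto its $s^2$ leading eigenvectors, and put $\bw'=\bm\Pi\bw$. The other eigenvalues are at most $1/s^2$, so $\|(\bw-\bw')\cdot\bx\|_\mu\le1/s$. By Jackson's theorem there is a polynomial $R$ of degree at most $s$ with $|\varphi-R|\le C/s$ on $[-1,1]$. Thus
\begin{equation}\label{ejack}
\|g-R(\bw'\cdot\bx)\|_\mu\le C/s .
\end{equation}
Markov's inequality for derivatives of polynomials gives $|R^{(l)}|\le Cs^{2l}$ on $[-1,1]$.

Let $\be_1,\dots,\be_n$ be the real orthonormal Fourier basis of $\R^n$. Draw an index $r$ with probability $\pi_r=|\bm\Pi\be_r|^2/s^2$. We have $(\bw'\cdot\be_r)^2=(\bw\cdot\bm\Pi\be_r)^2\le s^2\pi_r$. So for each $\bx$ in the ball, the random variable $(\bw'\cdot\be_r)(\be_r\cdot\bx)/\pi_r$ has mean $u=\bw'\cdot\bx$ and second moment at most $s^2$. Draw $q$ indices independently, and let $\bm\gamma$ list the frequencies of the corresponding basis vectors. The law of $\bm\gamma$ does not depend on $g$. Split the draws into $s$ groups of size $s^8$. The group averages $\xi_1,\dots,\xi_s$ are independent, with mean $u$ and a common variance $v\le s^{-6}$.

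Let $S_l$ be the elementary symmetric polynomial of degree $l$ in $s$ variables. Form $\tilde R(\xi_1,\dots,\xi_s)$ by replacing each power $u^l$ in $R(u)$ with $S_l(\xi_1,\dots,\xi_s)/\binom sl$. As a function of $\bx$, it belongs to $\mathcal P_s(\bm\gamma)$. A symmetric multi-affine polynomial is determined by its values on the diagonal, so
\[
\tilde R(\xi_1,\dots,\xi_s)=\sum_{l=0}^s\frac{R^{(l)}(u)}{l!}\binom sl^{-1}S_l(\xi_1-u,\dots,\xi_s-u).
\]
Products of different sets of the variables $\xi_i-u$ are orthogonal. Therefore
\[
\E\big(\tilde R-R(u)\big)^2=\sum_{l=1}^s\Big(\frac{R^{(l)}(u)}{l!}\Big)^2\binom sl^{-1}v^l\le C\sum_{l\ge1}s^{-2l}\le\frac C{s^2}.
\]
Integrating over $\mu$ and using \eqref{ejack} completes the proof.
\end{proof}

\begin{theorem}\label{tupper}
There is an absolute constant $n_0$ such that for all $n\ge n_0$ and $k\ge1$:

i) $\displaystyle E_{\cos}(\mathcal T,k)\le D_{\cos}(k)\le\frac{C}{k\log^2(k+1)}$;

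ii) $\displaystyle E_{\cos}(\mathcal T,k)\le\frac{C(\log\log n)^2}{k\log^2n}$;

iii) $\displaystyle E_{\sigma}(\mathcal T,k)\le\frac{C\log\log n}{k\log n}$ for every sigmoidal $\sigma\in C^\infty(\R)$.
\end{theorem}
\begin{proof}
Fix $\mu$ and $f$, and take the representation \eqref{erep}. An atom is a cosine neuron plus a constant, and any single neuron can be placed in a Toeplitz block of its own.

i) For $k\le2$, the constant $f(\mathbf 0)$ has squared error at most $1$. For $k\ge3$, apply Lemma \ref{lgreedy} with $s=\frac13\log(k/2)$. Let $\mathcal L$ be spanned by the constants and the resulting atoms, of which there are at most $k/2$. Now apply Lemma \ref{lsample} with $\delta=2/s$ and $K=\lfloor k/2\rfloor$.

ii) Let $s$ be the largest integer with $(2s^9+1)^s\le n$. For $n\ge n_0$ we have $s\ge2$ and $s\ge c\log n/\log\log n$. Averaging Lemma \ref{lfreq} over the random atom, we find a space $\mathcal L=\mathcal P_s(\bm\gamma)$ with $\E\dist(g,\mathcal L)^2\le C/s^2$. Apply Lemma \ref{lsample} with $K=k-1$, which gives squared error $C/(ks^2)$. The sampled atoms take $k-1$ blocks. By Lemma \ref{lblock}, the last block approximates the element of $\mathcal L$ arbitrarily well.

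iii) Keep $s$ and $\mathcal L$ from ii). We replace the profile $\varphi$ of the atom by a random step function. Divide $[-1,1]$ into $2s$ cells of length $1/s$, each containing its left endpoint, and let $\zeta$ be uniform in $[0,1/s]$. On the cell with left endpoint $t$, put
\[
\tilde\varphi(u)=\varphi(t)+\frac1s\,\varphi'(t+\zeta)\,\mathbf 1[u\ge t+\zeta].
\]
Then $\E_\zeta\tilde\varphi=\varphi$ and $|\tilde\varphi-\varphi|\le2/s$. So $\tilde g=\tilde\varphi(\bw\cdot\bx)$ also satisfies \eqref{erep}, and $\E\dist(\tilde g,\mathcal L)^2\le C/s^2$.

The function $\tilde g$ is a constant plus a combination of at most $4s$ indicators $\mathbf 1[\bw\cdot\bx\ge t']$. Each indicator is the bounded pointwise limit of $\sigma(\Lambda(\bw\cdot\bx-t')+\sqrt\Lambda)$ as $\Lambda\to\infty$. Thus $4s$ blocks approximate $\tilde g$ arbitrarily well in $L^2(\mu)$. Apply Lemma \ref{lsample} with $K=\lfloor(k-1)/(4s)\rfloor$, and use one block for $\mathcal L$. Since $K+1\ge k/(4s)$, the squared error is at most $C/(ks)$.
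\end{proof}

\begin{coro}\label{csharp}
Let $n\ge n_0$ and $\log N\le cn$. Then
\[
\frac{c}{k\log^2N}\ \le\ E_{\cos}(\mathcal T,k)\ \le\ \frac{C(\log\log n)^2}{k\log^2N}.
\]
If $k\ge n^\delta$ with $\delta>0$, the factor $(\log\log n)^2$ can be replaced by $(1+1/\delta)^2$. Moreover,
\[
E_{\cos}(\mathcal T,k)\ \ge\ c\,n\,D_{\cos}(kn).
\]
\end{coro}
\begin{proof}
The lower bound is Theorem \ref{ttoep}. If $k\ge n^\delta$, then $\log N\le(1+1/\delta)\log k$, and we use Theorem \ref{tupper} i). This covers $k\ge n$. If $k<n$, then $\log N\le2\log n$, and we use ii). For the last inequality, apply i) with $N$ in place of $k$ and compare with the lower bound.
\end{proof}

\section{Conclusion}\label{scon}
We have shown that the $O(1/k)$ error bound of \cite{zhao} is optimal up to logarithmic factors for circulant, Toeplitz, Hankel, Cauchy and Vandermonde layers, for every activation function. For Toeplitz layers with the cosine activation the rate is $1/(k\log^2N)$, up to a factor $(\log\log n)^2$ that we have not removed when $k=n^{o(1)}$. For sigmoidal activations, and for Cauchy and Vandermonde layers, we have not determined the exact power of the logarithm. The upper bounds that use Lemma \ref{lblock} rely on unbounded output weights.

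Like the theorems of \cite{barron,zhao}, our results concern the worst case over input distributions for one hidden layer. They make no claim about a particular data set, about deep networks, or about larger families such as Toeplitz-like matrices.

\end{document}
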